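\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Uniqueness of the limit cycle and the global boa constrictor bifurcation\\
in the Ott--Antonsen equation for active rotators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Ott--Antonsen equation for coupled active rotators whose frequencies have a
Lorentzian distribution with center $\epsilon^2$ and width $\delta>0$. Medvedev, Mizuhara and
Phillips explained its transition from oscillations to rotations by a heteroclinic bifurcation on a
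cylinder. Their theorem is local, and it requires a nonresonance condition which this equation
violates. We prove a global version for the equation itself. For all parameter values there is at
most one periodic orbit, and it is hyperbolic and stable. Whenever the heteroclinic contour exists,
it is attracting and splits transversally in the coupling strength. For $\delta\le5\epsilon^2$ we
obtain the whole bifurcation diagram: a contractible cycle appears at an explicit coupling strength
and becomes noncontractible at a single heteroclinic bifurcation.
\end{abstract}

\noindent
A population of excitable oscillators may be macroscopically at rest, may swing about a fixed
direction, or may rotate. Local bifurcation theory shows how one regime can turn into another, but
it does not exclude other rhythms elsewhere in the phase space. This paper excludes them for the
planar equation that governs the order parameter when the frequencies are Lorentzian. The same
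equation describes the periodically forced Kuramoto model.

\section{Introduction}

Medvedev, Mizuhara and Phillips \cite{MMP} studied the network
\begin{equation}\label{KM}
\dot\theta_i=1+\omega_i-\cos\theta_i+\frac Kn\sum_{j=1}^n\sin(\theta_j-\theta_i),\qquad 1\le i\le n,
\end{equation}
with $K\ge0$ and Lorentzian frequencies $\omega_i$ of center $\epsilon^2$ and width $\delta>0$.
Put $\Omega=1+\epsilon^2$. In the limit $n\to\infty$, the Ott--Antonsen Ansatz \cite{OA} and a change
of time give the following system for the order parameter $\rho e^{-\ii\phi}$, $0\le\rho\le1$:
\begin{equation}\label{cyl}
\begin{split}
\dot\rho&=\rho(1-\rho^2)(\sin\phi+K\rho)-2\delta\rho^2,\\
\dot\phi&=(1+\rho^2)\cos\phi-2\Omega\rho .
\end{split}
\end{equation}
Three regimes were observed in \cite{MMP} as $K$ increases:
\begin{description}
\item[I] the order parameter comes to rest;
\item[II] it oscillates, following a contractible limit cycle of \eqref{cyl};
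\item[III] it rotates, following a noncontractible limit cycle.
\end{description}

The circle $\rho=0$ consists of the saddles $S_1=(0,-\pi/2)$, $S_2=(0,\pi/2)$ and two orbits from
$S_1$ to $S_2$. Between regimes II and III there is a third connection $\Gamma^0$, from $S_2$ to
$S_1$. The main theorem of \cite{MMP} (Theorem~4.1 there) treats this \emph{boa constrictor
bifurcation} for smooth families on a cylinder. It assumes that $\Gamma^0$ exists, that its split
function $\beta$ has nonzero derivative, and that the product $\sigma$ of the saddle numbers is not
$1$. It gives a unique limit cycle near the contour for nearby parameters, contractible on one side
of the bifurcation and noncontractible on the other.

For \eqref{cyl}, however, both saddles have eigenvalues $\pm1$, so $\sigma=1$ for all parameter
values. Accordingly, the existence of $\Gamma^0$ and the stability of the cycles near it rest on
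numerical evidence in \cite{MMP}.

We prove the conclusion of that theorem for \eqref{cyl}, and we make it global both in the phase
space and in $K$ (Theorem~\ref{main}). For all $\Omega,\delta>0$ and $K\ge0$ there is at most one
periodic orbit, and it is hyperbolic and stable. The connection $\Gamma^0$ occurs for at most one
$K$, and it always splits transversally. If $\delta\le5\epsilon^2$, then it does occur, and regimes
I, II and III occupy three consecutive intervals of $K$.

After rescaling, \eqref{cyl} is the equation of the periodically forced Kuramoto model. Childs and
Strogatz \cite{CS} found its saddle-node, Hopf and Bogdanov--Takens bifurcations exactly and
completed the stability diagram numerically. Wright, Yoon, Mendes and Goltsev \cite{WYMG} located
the transition from oscillations to rotations, also numerically. We know of no earlier proof that
this equation has at most one limit cycle. The theory of heteroclinic contours has advanced in
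recent years \cite{KH,BGS}, including the case $\sigma=1$ \cite{QS}. Those results are local, and
for $\sigma=1$ they assume that some coefficient of the return map is nondegenerate. Here the
nondegeneracy is proved.

Several ideas are borrowed. Deducing uniqueness from the stability of every cycle is classical for
Li\'enard equations; see \cite{SV}. Following the two ends of an orbit arc together and comparing
them with a model is also a Li\'enard technique, used recently in \cite{OAI,CCT}.
Lemma~\ref{focus} adapts a standard argument for quadratic systems \cite{Cop}, and the monotonicity
in $K$ is in the spirit of rotated vector fields \cite{Duff}. The steps specific to \eqref{cyl} are
the identity \eqref{dulac}, the coordinate \eqref{W}, and Lemmas~\ref{apriori} and~\ref{key}.

Section~\ref{s.red} introduces coordinates. Section~\ref{s.planar} determines the stability of all
periodic orbits. The main theorem is stated and proved in Section~\ref{s.boa} and interpreted in
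Section~\ref{s.coll}. Section~\ref{s.disc} discusses its scope.

\section{The reduced system}\label{s.red}

We allow any $\Omega>0$. Let $\psi=\pi/2-\phi$ and $z=\rho e^{\ii\psi}$. Dividing \eqref{cyl} by
$2\rho$ gives
\begin{equation}\label{disc}
\dot z=f(z):=\tfrac12\bigl[(K-2\delta-K|z|^2)z+1-z^2\bigr]+\ii\Omega z,\qquad |z|\le1 .
\end{equation}
This is the system of \cite{CS}, up to complex conjugation, with the forcing amplitude scaled to $1$.
The field points inward on $|z|=1$, and $f(0)=1/2$. The orbit of the origin leaves it in the
direction of $S_2$ and enters it from the direction of $S_1$. Thus a periodic orbit of \eqref{disc}
is a noncontractible cycle of \eqref{cyl} if it surrounds the origin, and it is the connection
$\Gamma^0$ if it passes through the origin. Otherwise we call it \emph{contractible}.

With $\rho=\tanh(r/2)$, equation \eqref{disc} becomes
\begin{equation}\label{hyp}
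\dot r=u:=g(r)+\cos\psi,\qquad \dot\psi=\Omega-\coth r\,\sin\psi,
\end{equation}
where $g=K\tanh(r/2)-\delta\sinh r$. Primes denote derivatives in $r$. We use the following
functions of $r$:
\begin{gather*}
R=\sinh r,\qquad T=\tanh r,\qquad b=1/T,\qquad \tau=1/\cosh r,\qquad s=\rho^2=\frac{1-\tau}{1+\tau},\\
a=bg,\qquad m=Ks/2,\qquad \kappa=m-a=\delta\cosh r-K/2,\qquad P=\Omega^2T^2+g^2-1 .
\end{gather*}
Note that $g'=a-2m=-a-2\kappa$. Where $|g|<1$ we also put
\begin{equation}\label{Delta}
c=\sqrt{1-g^2},\qquad\omega=bc,\qquad \Delta=\frac{c^2}{R^2}+ag'=\omega^2\tau^2-m^2+\kappa^2 .
\end{equation}
Then $\omega'=-\Delta/c$ and $P=T^2(\Omega^2-\omega^2)$.

The equilibria correspond bijectively to the zeros of $P$, through $\cos\psi=-g$, $\sin\psi=c$.
At an equilibrium $P'$ has the sign of $\Delta$, and the Jacobian is
\begin{equation}\label{jac}
\begin{pmatrix}g'&-c\\ c/R^2&a\end{pmatrix},
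\end{equation}
with trace $-2\kappa$ and determinant $\Delta$. Its eigenvalues are nonreal exactly when
$\Omega\tau>m$. In that case we call the equilibrium a \emph{focus}. This inequality persists when
$r$ decreases. So $P'>0$ at every zero of $P$ up to and including a focus, and only the first zero
can be a focus.

The divergence of \eqref{hyp} with respect to the hyperbolic area $R\,dr\,d\psi$ is $-2\kappa$.
Hence there are no periodic orbits if $K\le2\delta$. If $K>2\delta$, then $\kappa$ has a single zero
$r_*$. A subscript $*$ denotes the value at $r_*$. We have $g>0$ on $(0,r_*]$, $g'<0$ on
$[r_*,\infty)$, $a_*=m_*$, and
\begin{equation}\label{Pstar}
P_*=\Omega^2\Bigl(1-\frac{4\delta^2}{K^2}\Bigr)+\frac{(K-2\delta)^3}{4(K+2\delta)}-1 .
\end{equation}
This increases from $-1$ to $\infty$ as $K$ runs over $(2\delta,\infty)$. We denote its zero by
$K_{AH}$.

\section{Periodic orbits of the planar system}\label{s.planar}

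Throughout this section $K>2\delta$ and $\gamma$ is a periodic orbit of \eqref{disc}. Its
characteristic exponent is
\[
\chi=\oint_\gamma\dv f\,dt=-2\oint_\gamma\kappa\,dt .
\]
If $\chi<0$, then $\gamma$ is hyperbolic and stable. We write $z\cdot w=\re(\bar zw)$ and
$z\wedge w=\im(\bar zw)$.

\begin{lem}\label{focus}
The orbit $\gamma$ runs counterclockwise and surrounds exactly one equilibrium, which is a focus.
\end{lem}

\begin{proof}
Let $z_0$ be an equilibrium inside $\gamma$ and let $|w|=1$. The cubic part of $f$ is radial, so
$w\wedge f(z_0+\xi w)=\xi(d_0+d_1\xi)$ for real $\xi$, with $d_0=w\wedge Df(z_0)w$. Let
$\xi_-<0<\xi_+$ give the nearest points of $\gamma$ on this line. The numbers $d_0+d_1\xi_\pm$ are
both nonnegative if $\gamma$ runs counterclockwise, and both nonpositive otherwise. They do not both
vanish, since the line would then be invariant. So $d_0$ is nonzero for every $w$ and has the sign of
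the orientation. Hence $z_0$ is a focus, and the entry $c/R^2>0$ in \eqref{jac} fixes the
orientation. Finally, $\gamma$ surrounds at least one equilibrium, and there is at most one focus.
\end{proof}

We denote by $r_0$ the value of $r$ at the focus.

\subsection{Orbits that surround or meet the origin}

\begin{prop}\label{rot}
Suppose that $\gamma$ surrounds the origin or passes through it. Then $\Omega>1$, $\dot\psi>0$ on
$\gamma\setminus\{0\}$, all zeros of $\dot\psi$ lie inside $\gamma$, and $\chi<0$.
\end{prop}

\begin{proof}
Clearly $\dot\psi>0$ where $\sin\psi\le0$. A ray from the origin with $0<\psi<\pi$ begins inside
$\gamma$. This is true also when $0\in\gamma$, because $f(0)=1/2$ and the interior lies to the left
of $\gamma$. So $\dot\psi\ge0$ where the ray first meets $\gamma$. Since $\dot\psi$ increases
strictly along the ray, $\dot\psi\ge0$ on $\gamma\setminus\{0\}$. At a zero on $\gamma$ we would have
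$\ddot\psi=u\sin\psi/R^2\ne0$, which is impossible. This proves both claims about $\dot\psi$, and the
ray $\psi=\pi/2$ gives $\Omega>1$.

Along $\gamma$ put $w=\dot z$, $v=z\wedge w\ge0$, $\ell=\Omega-\im z>0$, and
\[
\mathcal I=w\wedge\dot w=\ell|w|^2+Kv\,(z\cdot w).
\]
Since $D^2f(w,w)=-w^2-K\bigl(|w|^2z+2(z\cdot w)w\bigr)$, we have
\[
\dot{\mathcal I}-(\dv f)\,\mathcal I=w\wedge D^2f(w,w)=|w|^2(Kv-\im w).
\]
Let $V=\mathcal I/\ell$. Using $(z\cdot w)\im w-|w|^2\im z=v\re w$, we obtain
\begin{equation}\label{dulac}
\dot V-(\dv f)\,V=\frac{Kv\,\bigl(\Omega|w|^2+v\re w\bigr)}{\ell^2}.
\end{equation}
The right side is positive for $z\ne0$, because $|v|\le|w|$ and $\Omega>1$. So
$V\exp(-\int_0^t\dv f)$ increases strictly. Start at a maximum of $|z|$, where $V=|w|^2>0$. After one
period we get $e^{-\chi}>1$.
\end{proof}

\subsection{Contractible orbits}

Now let $\gamma$ be contractible. The rays $\psi=0$ and $\psi=\pi$ are crossed only in the positive
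direction, so $\gamma$ does not meet them. Since $\dot\psi>0$ in the lower half of the disc, $\gamma$
lies in $0<\psi<\pi$.

There $(r,u)=(r,\dot r)$ are coordinates. Where $u=0$ on $\gamma$ we have
$\dot u=-\dot\psi\sin\psi\ne0$. As for any second order equation, a closed orbit has exactly two
turning points, since otherwise its successive swings would be strictly nested. Thus $\gamma$
consists of two graphs $\psi_+(r)<\psi_-(r)$ over an interval $(r_1,r_2)$, joined at the ends, with
$u_+>0>u_-$.

It follows that $|g|<1$ on $[r_1,r_2]$ and that $\psi_0=\arccos(-g)$ lies between the graphs. By
Lemma~\ref{focus}, $r_0$ is the only zero of $P$ in $[r_1,r_2]$. Set
\[
A=\Omega-\omega,\qquad B=\Omega g-cm=gA-c\kappa .
\]
Then $A<0$ on $[r_1,r_0)$ and $A>0$ on $(r_0,r_2]$.

Let $\Lambda=\psi_--\psi_+$ and $F=Rg=F_*-\delta(\cosh r-\cosh r_*)^2$. Since $F'=-2\kappa R$, the
divergence theorem gives
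\begin{equation}\label{flux}
\int_{r_1}^{r_2}\Lambda\,dF=0 .
\end{equation}
In particular, $r_1<r_*<r_2$. For later use, note that $B/c=\Omega g/c-m$ decreases on $[r_*,r_2]$.

Our estimates need the following condition on the parameters:
\begin{equation}\label{H}
P_*\ge0,\qquad \Omega^2(1-\tau_*^4)\ge1 .
\end{equation}

\begin{lem}\label{apriori}
Condition \eqref{H} holds if there is a focus at $r_*$. It also holds if there is a contractible
orbit and $r_0<r_*$.
\end{lem}

\begin{proof}
In the first case $P_*=0$ and $T_*^{-2}=\Omega^2+m_*^2<\Omega^2(1+\tau_*^2)$, which gives \eqref{H}.

In the second case $P_*>0$, because $r_0<r_*<r_2$. On both graphs
\[
\frac{d\psi}{dr}=\frac Au+b\cot\frac{\psi+\psi_0}2 ,
\]
so $\Lambda$ decreases on $[r_0,r_2]$. Hence $(\Lambda-\Lambda_*)F'\ge0$ there. As $F'>0$ on
$[r_1,r_0]$, \eqref{flux} gives
\[
0>\int_{r_0}^{r_2}\Lambda\,dF\ge\Lambda_*\bigl(F(r_2)-F(r_0)\bigr).
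\]
Therefore $F(\bar r)=F(r_0)$ for some $\bar r\in(r_*,r_2)$, and $P(\bar r)>0=P(r_0)$. With
$C=\cosh r$ we have
\[
R^2P=(\Omega^2-1)C^2+\Omega^2C^{-2}+F^2+1-2\Omega^2 .
\]
Subtracting the values at $\bar r$ and $r_0$ gives $\Omega^2-1>\Omega^2(C_0\bar C)^{-2}$. Finally,
$C_0+\bar C=2C_*$, so $C_0\bar C\le C_*^2$.
\end{proof}

On each circle $r=\text{const}$ we use the projective coordinate that sends the two zeros of $u$ to
$\infty$ and $0$:
\begin{equation}\label{W}
W=\frac{\sin\frac12(\psi_0+\psi)}{\sin\frac12(\psi_0-\psi)} .
\end{equation}
It satisfies
\[
\frac{W+W^{-1}}2=g+\frac{c^2}u,\qquad \frac{W-W^{-1}}2=\frac{c\sin\psi}u,\qquad
\frac{W_\psi}W=\frac cu,\qquad \frac{W_r}W=-\frac{g'\sin\psi}{cu}.
\]
Hence along each graph $W'=G(r,W)$, where
\begin{equation}\label{G}
c^3G=\frac A4W^3-BW^2+\Omega\bigl(\tfrac12+g^2\bigr)W-(\Omega g+cm)+\frac{\Omega+\omega}{4W}.
\end{equation}
On the two graphs $W_+>1$ and $W_-<-1$. Define
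\[
Z=-(W_++W_-),\qquad p=-W_+W_->1,\qquad N=\tfrac34AZ+2B .
\]
Adding the equations for $W_+$ and $W_-$, we find
\begin{equation}\label{Z}
c^3Z'=pN+\cF(Z)-\frac{(\Omega+\omega)Z}{4p},
\end{equation}
where
\[
\cF(Z)=\tfrac14AZ^3+BZ^2+\Omega\bigl(\tfrac12+g^2\bigr)Z+2(\Omega g+cm).
\]

In the coordinates $(r,1/W)$ the turning points are nondegenerate extrema of $r$ on an analytic
curve. So the sum and the product of $1/W_\pm$ are analytic in $r$ up to $r_1$ and $r_2$. Both vanish
there, and the product has simple zeros. Thus $Z$ is analytic on $[r_1,r_2]$, while $p\to\infty$ at
the ends. By \eqref{Z},
\begin{equation}\label{ends}
N(r_1)=N(r_2)=0 .
\end{equation}

Along an orbit $\partial_\psi(\dot\psi/u)=-2\kappa/u-(\log|Ru|)'$. Changing from $\psi$ to $W$ gives
\[
\partial_WG=-\frac{2\kappa}u+\Bigl(\log\Bigl|\frac{cW}{Ru^2}\Bigr|\Bigr)' .
\]
Subtract this identity on the second graph from the same identity on the first, and integrate. The
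boundary terms vanish, because $u_+/u_-$ and $W_+/W_-$ tend to $-1$ at both ends. By \eqref{G},
\begin{equation}\label{chi}
\chi=-\int_{r_1}^{r_2}\frac{W_+-W_-}{c^3}\Bigl(N+\frac{(\Omega+\omega)Z}{4p^2}\Bigr)dr .
\end{equation}

We therefore need the signs of $Z$ and $N$. We compare $Z$ with $\hat Z=-8B/(3A)$, the value at which
$N$ vanishes. The comparison is governed by
\begin{equation}\label{L}
\begin{split}
\cL&:=\tfrac38A^2\bigl(c^3\hat Z'-\cF(\hat Z)\bigr)\\
&\phantom{:}=c^3(BA'-AB')-\tfrac89B^3+\Omega\bigl(\tfrac12+g^2\bigr)AB-\tfrac34A^2(\Omega g+cm).
\end{split}
\end{equation}
Up to a factor, this is Liouville's invariant of the Abel equation obtained by dropping the last term
of \eqref{G}.

\begin{lem}\label{key}
Assume \eqref{H}, and let $|g(r)|<1$.
\begin{enumerate}
\item[(i)] If $r>r_*$ and $A>0\ge B$, then
$\cL>\bigl(\frac14-\frac19g^2\bigr)A^2(3c\kappa-gA)>0$.
\item[(ii)] If $r<r_*$ and $A<0$, then $B>0$ and $\cL>0$.
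\end{enumerate}
\end{lem}

This lemma concerns explicit functions only. It is proved in Section~\ref{s.key}.

\begin{prop}\label{unst}
If $\gamma$ is contractible and $r_0\le r_*$, then $\chi<0$.
\end{prop}

\begin{proof}
By Lemma~\ref{apriori}, we may use Lemma~\ref{key}. It gives $B>0$ on $[r_1,r_0)$. The formula
$B=gA-c\kappa$ gives $B(r_0)\ge0$ and $B>0$ on $(r_0,r_*]$. Since $B/c$ decreases beyond $r_*$, the
set
\[
I=\{r\in(r_0,r_2]:B\le0\}
\]
is empty or is a subinterval of $(r_*,r_2]$ ending at $r_2$.

The complement of $I$ in $[r_1,r_2]$ is an interval on which $B\ge0$. By \eqref{ends},
$Z(r_1)=\hat Z(r_1)>0$. At a zero of $Z$ in this interval, \eqref{Z} would give
$c^3Z'=2(p+1)B+4cm>0$. So $Z>0$ outside $I$.

Let $H=Z-\hat Z$, so that $N=\frac34AH$. On $[r_1,r_0)$ and on $I$ we have $\cL>0$, and hence
\begin{equation}\label{comp}
c^3H'\le\tfrac34pAH+\cF(Z)-\cF(\hat Z)-\frac{(\Omega+\omega)Z}{4p}.
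\end{equation}
On $[r_1,r_0)$, wherever $H>0$, the first and last terms are negative. So $H'\le LH$ there, with $L$
locally bounded. Since $H(r_1)=0$, Gronwall's inequality gives $H\le0$. Thus $N\ge0$ on $[r_1,r_0)$.

On $I$ we have $\hat Z\ge0$. Wherever $H<0$, the first term of \eqref{comp} is negative and
$-Z\le|H|$, so $H'\le L|H|$. Since $H(r_2)=0$, Gronwall's inequality applied backward gives $H\ge0$.
Thus $Z\ge0$ and $N\ge0$ on $I$.

At all remaining points $A$, $B$ and $Z$ are nonnegative, so $N\ge0$. Now \eqref{chi} gives $\chi<0$.
\end{proof}

\begin{prop}\label{st}
If $r_0>r_*$, there is no contractible periodic orbit.
\end{prop}

\begin{proof}
Suppose that $\gamma$ is one. On $[r_1,r_0]$ we have $\omega\tau\ge\Omega\tau>m$, so $\omega'<0$ by
\eqref{Delta}. Put $\tilde\Omega=\omega_*>\Omega$, and mark with a tilde the quantities formed with
$\tilde\Omega$ in place of $\Omega$. For $\tilde\Omega$ there is a focus at $r_*$, so \eqref{H} holds
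for $\tilde\Omega$.

On $[r_1,r_2]$ the function $\tilde A$ has the sign of $\kappa$, and both have a simple zero at
$r_*$. Hence
\[
Y=-\frac{8\tilde B}{3\tilde A}=\frac83\Bigl(\frac{c\kappa}{\tilde A}-g\Bigr)
\]
is analytic on $[r_1,r_2]$, and $\frac34Y+2g>0$. We have $\tilde B>0$ before $r_*$ by
Lemma~\ref{key}(ii), and $\tilde B<0$ after $r_*$ because $\tilde B/c$ decreases. So $Y\ge0$, and
Lemma~\ref{key} gives $c^3Y'\ge\tilde\cF(Y)$.

We claim that also
\begin{equation}\label{super}
c^3Y'\ge\cF(Y).
\end{equation}
Indeed,
\[
\tilde\cF(Y)-\cF(Y)=(\tilde\Omega-\Omega)\Sigma,\qquad \Sigma=Y(Y/2+g)^2+Y/2+2g .
\]
If $g\ge0$, then $\Sigma\ge0$ and \eqref{super} follows. If $g<0$, then $r>r_*$ and $Y>\frac83|g|$,
so $\Sigma\ge-\frac83|g|(\frac14-\frac19g^2)$. Moreover $\kappa>|a|$, and so
$3c\kappa-g\tilde A>|g|(bc+\tilde A)=|g|\tilde\Omega$. By Lemma~\ref{key}(i),
\[
c^3Y'-\tilde\cF(Y)>\tfrac83|g|\bigl(\tfrac14-\tfrac19g^2\bigr)\tilde\Omega ,
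\]
and \eqref{super} follows again.

Next,
\[
N=\tfrac34A(Z-Y)-(\tilde\Omega-\Omega)\bigl(\tfrac34Y+2g\bigr).
\]
By \eqref{ends}, $Z<Y$ at $r_1$ and $Z>Y$ at $r_2$. At the first point where $Z=Y$ we have $Z'\ge Y'$,
$N<0$ and $Z\ge0$. But then \eqref{Z} and \eqref{super} give $Z'<Y'$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{key}}\label{s.key}

\emph{Two identities.} From $B=gA-c\kappa$, $A'=\Delta/c$ and $\kappa'=\delta R$ we get
\[
BA'-AB'=(a+2\kappa)A^2+\bigl(c\delta R+g\kappa(a+2\kappa)/c\bigr)A-\kappa\Delta .
\]
Substitute this and $\Omega=A+bc$ into \eqref{L}. Collecting powers of $A$ gives
\[
\cL=\bigl(\tfrac14-\tfrac19g^2\bigr)A^2(3c\kappa-gA)
+c^2A\bigl(c^2\delta R-\tfrac12b\kappa-\tfrac23g\kappa^2\bigr)
-c^3\kappa\bigl(\Delta-\tfrac89\kappa^2\bigr).
\]
Introduce
\[
k=\frac\Omega\omega,\qquad y=k-1,\qquad \zeta=\frac{\tau_*}\tau,\qquad
\Theta=T^2\,\frac{\zeta+1}{\zeta-1},\qquad X=y^2\Bigl(3-\frac{ay}\kappa\Bigr).
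\]
Then $A=bcy$, $B=c(ay-\kappa)$, $P=c^2(k^2-1)$, $\kappa=K(\zeta-1)/2$ and
$2\delta RT/\kappa=\Theta+T^2$. Using $1=c^2+T^2a^2$ and
$T^2\Delta=c^2\tau^2-T^2a(a+2\kappa)$, we obtain the first identity:
\begin{equation}\label{M}
\begin{split}
M:=\frac{2\cL}{b^2c^3\kappa}={}&\bigl(\tfrac12c^2+\tfrac5{18}g^2\bigr)X
+c^2\bigl[\Theta y-\tau^2(1+k)\bigr]\\
&+T^2\bigl(a+\tfrac43\kappa\bigr)\bigl(2a+\tfrac43\kappa-ay\bigr).
\end{split}
\end{equation}
The term containing $X$ is exactly the contribution of the first term of $\cL$.

Next, $g^2=K^2s-2K\delta(\cosh r-1)+\delta^2R^2$. Therefore
\[
g^2-g_*^2=K^2\bigl[s-s_*+\tfrac14(\zeta-1)(\zeta-3)\bigr].
\]
Since $(s-s_*)(\zeta+1)/(\zeta-1)=1-ss_*$, it follows that
\begin{equation}\label{gg}
\Theta(g^2-g_*^2)=T^2(\kappa^2-4mm_*).
\end{equation}
Together with $\Omega T=ck$, this gives the second identity:
\begin{equation}\label{PP}
c^2(1+k)\Theta y=\Theta P=\Theta P_*+c^2k^2\tau^2(1+\zeta)^2+T^2(\kappa^2-4mm_*).
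\end{equation}

\medskip\noindent\emph{Proof of (i).} Here $\zeta>1$, $k>1$, $\kappa>0$, $m>m_*$ and $ay\le\kappa$.
Let $M_0$ be the right side of \eqref{M} without the term containing $X$. Use \eqref{PP},
$\Theta P_*\ge0$ and $a=m-\kappa$ to get
\begin{align*}
(1+k)M_0\ge{}&c^2\tau^2\bigl[k^2(1+\zeta)^2-(1+k)^2\bigr]\\
&+T^2\Bigl[4m(m-m_*)+\tfrac59\kappa^2+y\bigl(m+\tfrac13\kappa\bigr)\bigl(\tfrac43\kappa-ay\bigr)\Bigr].
\end{align*}
Both brackets are positive. Also $3c\kappa-gA=c(3\kappa-ay)>0$. This proves (i).

\medskip\noindent\emph{Proof of (ii).} Now $\zeta<1$, $k<1$ and $a>m>0$. Put
\[
x=1-k,\quad q=\frac ma,\quad d=1-q,\quad \hat q=\frac{m_*}a,\quad \nu=\frac gc,\quad
\theta=-\Theta,\quad E=d^2-4q\hat q .
\]
Then $\kappa=-ad$, $B=ca(d-x)$ and $X=x^2(3-x/d)$. By \eqref{M},
\[
Q:=-M/c^2=\tau^2(1+k)-\theta x-\tfrac12X+\nu^2J,
\]
where
\[
J=-\bigl(q-\tfrac13d\bigr)\bigl(2q+\tfrac23d+x\bigr)-\tfrac5{18}X .
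\]
We must show that $x<d$ and $Q>0$.

The definitions give
\begin{equation}\label{rel}
1-\zeta=\frac{sd}q,\qquad \theta=(1+\tau)^2(1+\zeta)\frac qd,\qquad
\hat q=q+\frac{2\tau d}{(1+\tau)(1+\tau_*)} .
\end{equation}
Since $\zeta>0$, the first relation implies $\tau>1-2q$. It also implies
$4\tau-(1+\tau)(1+\tau_*)=(1-\tau)(\tau/q-1)$. Consequently,
\begin{equation}\label{small}
\text{if } q\le\tfrac13,\quad\text{then}\quad \hat q\ge\tfrac12(1+q)\quad\text{and}\quad E\le1-4q-q^2 .
\end{equation}

By \eqref{PP} and $P_*\ge0$,
\begin{equation}\label{c1}
(1-k^2)\theta\le k^2\tau^2(1+\zeta)^2+\nu^2E .
\end{equation}
The second part of \eqref{H} says that $\nu^2+1-k^2\le k^2\tau^2(1-\zeta^4\tau^2)/T^2$. Moreover,
\[
T^2/q=T^2+(1-\zeta)(1+\tau)^2\ge T^2+\tau^2(1-\zeta^4)=1-\zeta^4\tau^2 .
\]
Hence
\begin{equation}\label{c2}
\nu^2+1-k^2\le k^2\tau^2/q .
\end{equation}
Finally, $\Omega>1$ gives $k>T$, that is, $x(1+k)<\tau^2$. Since $X\le x^2(2+k)$, we get
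\begin{equation}\label{Q}
(1+k)Q\ge\tau^2\bigl(\tfrac52k+\tfrac32k^2\bigr)-(1-k^2)\theta+(1+k)\nu^2J .
\end{equation}

\smallskip\noindent\emph{Case 1: $q\ge1/4$.} Here $E\le0$. For $q\le1/3$ this follows from
\eqref{small}, and for $q\ge1/3$ from $d\le2q$ and $\hat q>q$. By \eqref{c1} and \eqref{rel},
$(1-k^2)/k^2\le d/(2q)$. So $k^2\ge2q/(1+q)\ge2/5$, and
\[
x\le\frac d{(1+q)(1+k)}\le\frac d2 .
\]
Insert \eqref{c1} into \eqref{Q}. Use $(1+\zeta)^2\le4-3sd/q$, and then
$\tau^2k\ge\tau^2k^2\ge q\nu^2$, which follows from \eqref{c2}. This gives
\[
(1+k)Q\ge\nu^2\bigl[\tfrac52qx+3sd+(2-x)J-E\bigr].
\]
By \eqref{rel}, $-E\ge4q^2+2\tau qd-d^2$. Since $q\ge d/3$ and $X\le3x^2$,
\[
(2-x)J\ge-4q^2+\tfrac49d^2+x\bigl(2q^2-\tfrac29d^2-2q+\tfrac23d-\tfrac53x\bigr).
\]
With $x\le d/2$ we conclude that
\[
\frac{(1+k)Q}{\nu^2}\ge d\bigl(3s+2\tau q-\tfrac59d\bigr)
+x\bigl(2q^2+\tfrac12q-\tfrac29d^2-\tfrac16d\bigr).
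\]
The first parenthesis is positive, because $3s+2\tau q\ge\frac32(1-\tau)+\frac12\tau\ge\frac12$ and
$d\le\frac34$. The second vanishes at $q=1/4$ and increases with $q$. So $Q>0$.

\smallskip\noindent\emph{Case 2: $q<1/4$.} Let $\Xi=(1-k^2)\theta/\tau^2$. We first show that
\begin{equation}\label{Xi}
\Xi\,(1+3q/d)\le8k^2 .
\end{equation}
If $E\le0$, then $\Xi\le4k^2$ by \eqref{c1}, and $3q/d<1$. Suppose that $E>0$. By \eqref{gg},
$\theta g_*^2\ge g^2E$. By \eqref{H}, $P_*\ge0$ and
$P_*\ge g_*^2(1-\Omega^2\tau_*^2/m_*^2)$. Hence
\[
g^2E-\theta P_*\le g^2E\Bigl(1-\frac{P_*}{g_*^2}\Bigr)\le g^2E\,\frac{\Omega^2\tau_*^2}{m_*^2}
=\frac{c^2k^2\tau_*^2E}{\hat q^2}.
\]
Now \eqref{PP} and \eqref{small} give
\[
\Xi\le4k^2\Bigl(1+\frac E{4\hat q^2}\Bigr)\le\frac{8k^2d}{(1+q)^2}\le\frac{8k^2d}{1+2q},
\]
which is \eqref{Xi}.

By \eqref{rel}, $\theta/\tau^2=4(1+\zeta)(1-s)^{-2}q/d$. Also
$1+\zeta\le2-3s\le\frac94(1-s)^2$. Thus
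\begin{equation}\label{two}
4(1-k^2)\,q/d\le\Xi\le9(1-k^2)\,q/d .
\end{equation}
The lower bound and $\Xi\le8k^2$ give $k^2\ge q/(2-q)>q^2$. So $x<d$. The upper bound and \eqref{Xi}
give
\[
\Xi+\frac{\Xi^2}{3(1-k^2)}-8k^2\le0 .
\]
The left side increases with $\Xi$. At $\Xi=\frac52k+\frac12k^2$ it equals
\[
\frac{k\bigl[(7k-4)^2(13k+12)+9k+18\bigr]}{84(1-k^2)}>0 .
\]
Therefore $\Xi<\frac52k+\frac12k^2$.

As a function of $x\in[0,d]$, $J$ is concave. It equals $2(d^2/9-q^2)>0$ at $x=0$ and $-q(1+q)$ at
$x=d$. So $J\ge-xq(1+q)/d$. By \eqref{c2}, $q\nu^2\le\tau^2[k^2-q(1-k^2)]$. Moreover,
\[
(1-2q)k^2-(1-k^2)\bigl[k^2-q(1-k^2)\bigr]=(1+q)k^4-4qk^2+q\ge0,
\]
because this quadratic in $k^2$ has negative discriminant. Combining these bounds, we get
\[
(1+k)\nu^2J\ge-\tau^2k^2\,\frac{(1+q)(1-2q)}{1-q}\ge-\tau^2k^2 .
\]
By \eqref{Q}, $(1+k)Q\ge\tau^2(\frac52k+\frac12k^2-\Xi)>0$. This completes the proof.\qed

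\section{The global boa constrictor bifurcation}\label{s.boa}

We can now prove the main result. As in \cite{MMP}, the split function $\beta(K)$ is the signed
distance between the unstable separatrix of $S_2$ and the stable separatrix of $S_1$ on a section
transverse to $\Gamma^0$.

\begin{thm}\label{main}
Fix $\Omega>0$ and $\delta>0$, and consider \eqref{cyl} on $0<\rho\le1$ with $K\ge0$. Let
$K_{AH}>2\delta$ be the zero of \eqref{Pstar}.
\begin{enumerate}
\item[(a)] For each $K$ there is at most one periodic orbit. If it exists, then it is hyperbolic and
stable, $\Omega>1$, and $K>K_{AH}$. The same holds for \eqref{disc} in the closed unit disc.

\item[(b)] Let $\Omega>1$. There is a finite $K_c\ge K_{AH}$ such that a noncontractible cycle exists
exactly when $K>K_c$. The connection $\Gamma^0$ can exist only at $K=K_c$. If it does, then
$\beta'(K_c)\ne0$, and the return map has the same slope, less than $1$, on both sides of $\Gamma^0$.
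In that case, for small $|K-K_c|>0$ the cycle exists and lies near the contour, and it is contractible
for $K<K_c$.

\item[(c)] Let $\delta\le\frac52(\Omega^2-1)$. This holds in particular if $\Omega=1+\epsilon^2$ and
$\delta\le5\epsilon^2$. Then there is exactly one equilibrium $O$ for each $K$, $K_c>K_{AH}$, and
$\Gamma^0$ exists at $K=K_c$. Every orbit other than $O$ and the stable separatrix of $S_1$ tends to
\begin{itemize}
\item $O$, if $K\le K_{AH}$;
\item a contractible limit cycle, if $K_{AH}<K<K_c$;
\item the heteroclinic contour, if $K=K_c$;
\item a noncontractible limit cycle, if $K>K_c$.
\end{itemize}
\end{enumerate}
\end{thm}

\begin{proof}
We work with \eqref{disc}.

(a) Let $\gamma$ be a periodic orbit. Then $K>2\delta$. By Lemma~\ref{focus}, every periodic orbit
surrounds the focus and no other equilibrium. By Propositions~\ref{rot}, \ref{unst} and~\ref{st},
every periodic orbit is hyperbolic and stable. Two of them would bound an annulus without equilibria.
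By the Poincar\'e--Bendixson theorem, a nonperiodic orbit in this annulus would tend to a periodic
orbit in backward time, which contradicts stability. So $\gamma$ is unique.

The same argument inside $\gamma$ shows that the focus is not attracting, so $r_0\le r_*$. Suppose
that $r_0=r_*$. A small decrease of $\Omega$ preserves the hyperbolic orbit $\gamma$ and, since
$\omega'(r_0)<0$, moves the focus beyond $r_*$. This is impossible, so $r_0<r_*$.

If $\gamma$ is contractible, then $P_*>0$ because $r_0<r_*<r_2$, and $\Omega>1$ by
Lemma~\ref{apriori}. Otherwise Proposition~\ref{rot} gives $\Omega>1$ and shows that the focus is the
only equilibrium, so again $P_*>0$. Thus $K>K_{AH}$.

(b) Let $\mathcal N$ be the set of $K$ for which a noncontractible cycle exists. It is open by (a).
Choose $r^\sharp$ with $\coth r^\sharp<\Omega$. For large $K$ we have $g(r^\sharp)>1$. The annulus
$\tanh(r^\sharp/2)\le|z|\le1$ is then positively invariant, and $\dot\psi>0$ on it. So
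$K\in\mathcal N$.

Suppose that for $K=K_1$ a periodic orbit $\gamma$ surrounds or meets the origin. By
Proposition~\ref{rot},
\begin{equation}\label{out}
f\wedge\partial_Kf=-\tfrac12(1-|z|^2)\,|z|^2\dot\psi<0\qquad\text{on }\gamma\setminus\{0\}.
\end{equation}
The field is affine in $K$. So for every $K>K_1$ it points strictly out of $\gamma$, except at the
origin. The closed region between $\gamma$ and the unit circle is therefore positively invariant. It
contains no equilibria, because the zeros of $\dot\psi$ do not depend on $K$ and lie inside $\gamma$.
Hence it contains a periodic orbit. This orbit does not meet $\gamma$: the closed interior of $\gamma$
is negatively invariant, so the orbit would otherwise coincide with $\gamma$. It surrounds an
equilibrium, so it surrounds $\gamma$ and the origin. Thus $(K_1,\infty)\subset\mathcal N$.

It follows that $\mathcal N=(K_c,\infty)$, and $K_c\ge K_{AH}$ by (a). If $\Gamma^0$ exists at $K_1$,
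then $(K_1,\infty)\subset\mathcal N$, while $K_1\notin\mathcal N$ by uniqueness. So $K_1=K_c$.

Assume that $\Gamma^0$ exists. The two separatrices are the forward and backward orbits of $z=0$. By
the variational equation, $\beta'(K_c)$ is a nonzero multiple of the Melnikov integral
\[
\int\exp\Bigl(-\int_0^t\dv f\Bigr)\,f\wedge\partial_Kf\;dt ,
\]
taken over one period starting at the origin. It is nonzero by \eqref{out}. The return map of
\eqref{cyl} is the Poincar\'e map of \eqref{disc} with one point removed, so its slope is $e^\chi<1$
on both sides of $\Gamma^0$. The hyperbolic orbit of \eqref{disc} persists for $K$ near $K_c$. For
$K<K_c$ it neither surrounds nor meets the origin, so it is contractible.

(c) We show that $\Delta>0$ at every equilibrium. If $a\le0$, then $ag'\ge0$, and this follows from
\eqref{Delta}. Let $a>0$, and put $\eta=\Omega^2-1$. We have $\Delta=R^{-2}+ga'$, $0<g<a$, and
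\[
a'=R\Bigl(\frac K{(1+\cosh r)^2}-\delta\Bigr)\ge-\delta R .
\]
At an equilibrium $a^2R^2=1-\eta R^2$. Therefore
\[
R^2\Delta\ge1-\delta R^2\sqrt{1-\eta R^2}\ge1-\frac{2\delta}{3\sqrt3\,\eta}\ge1-\frac5{3\sqrt3}>0 .
\]
Since $P(0)=-1$ and $P\to\infty$, there is exactly one equilibrium $O$. It has no homoclinic orbits,
because $\Delta>0$.

For $K\le K_{AH}$ there are no periodic orbits, so all orbits tend to $O$. For $K>K_{AH}$ we have
$P_*>0$, so $O$ lies in $r<r_*$ and is repelling. By the Poincar\'e--Bendixson theorem and (a), all
other orbits of \eqref{disc} then tend to a single periodic orbit $\gamma_K$.

At $K=K_{AH}$ the point $O$ has imaginary eigenvalues and attracts all orbits, so it is
asymptotically stable. A small trapping disc around $O$, not containing the origin, persists for
nearby $K$. For $K$ slightly above $K_{AH}$ it contains $\gamma_K$, which is therefore contractible.
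So $K_c>K_{AH}$. If $\gamma_{K_c}$ avoided the origin, its winding number would persist for nearby
$K$, contrary to the definition of $K_c$. Hence $\gamma_{K_c}$ is the connection $\Gamma^0$, and the
rest follows from (b).
\end{proof}

\begin{rem}
The resonance $\sigma=1$ arises whenever polar coordinates are centered at a regular point of a planar
field. Any periodic orbit through that point produces the same contour, even if it is semistable or
belongs to a period annulus. So the conclusions of Theorem~\ref{main} cannot follow from the topology
of the contour and the saddle numbers alone.
\end{rem}

\section{Consequences for the collective dynamics}\label{s.coll}

The simulations in \cite{MMP} use $\epsilon=0.1$ and $\delta=0.01$. Theorem~\ref{main}(c) applies to
these values, and \eqref{Pstar} gives $K_{AH}\approx0.135$. Thus regimes I, II and III each occur
once in the reduced system, in this order, and $K_c$ is the heteroclinic value $K_{HC}$ of \cite{MMP}.

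Further features of the motion hold for all parameter values. A contractible cycle lies in
$0<\psi<\pi$, so the argument of an oscillating order parameter stays in $(-\pi/2,\pi/2)$. By
Proposition~\ref{rot}, the argument of a rotating order parameter is strictly monotone, and the
rotating state never coexists with a stable equilibrium. For the forced Kuramoto model,
Theorem~\ref{main}(a) shows that the diagram of \cite{CS} contains no folds of limit cycles and no
unstable cycles.

\section{Discussion}\label{s.disc}

For the Ott--Antonsen equation, the stability and the transversal splitting of the heteroclinic
contour are automatic, and the bifurcating cycle is the only one in the phase space.
Theorem~\ref{main} uses the explicit form of this equation. It does not treat the general families
with $\sigma\ne1$ considered in \cite{MMP}, nor other frequency distributions, and its relevance to
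the finite network \eqref{KM} depends on the Ott--Antonsen reduction. When
$\delta>\frac52(\Omega^2-1)>0$, parts (a) and (b) still hold, but there may be several equilibria. We
have not determined for which of these parameters the threshold $K_c$ is a heteroclinic bifurcation.

\end{document}
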